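# Straight isophotes and false minima in direct homography estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct homography estimation minimises an intensity difference over a window of the reference image, and this cost is normally expected to have false local minima. This paper asks which reference images have none. For a smooth grey-scale image with nowhere vanishing gradient on a convex domain, the true homography is shown to be the only local minimum for every rectangular window if and only if the isophotes are straight and are nowhere locally concurrent or parallel. Here rectangles may have any orientation and aspect ratio, and homographies that mirror the window are admitted. For generic images, false minima also occur arbitrarily close to the true homography, on suitably chosen small rectangles. For the images singled out by the characterisation, the direct observer on $\mathbf{SL}(3)$ has a single equilibrium for every window. A modified observer then converges from every initial estimate, provided that the velocity is measured, the motion is bounded, the image fills the field of view and the window stays in view. Finally, such an image is given in closed form.

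## 1 Introduction

Two views of a plane differ by a homography, and estimating it is a basic step in visual tracking and visual servoing. Direct methods do this without extracting features. They warp the current image and adjust the warp until the intensities agree with those of a reference image over a chosen window [1, 2].

Bouazza, van Goor, Mahony and Hamel [3] turned this procedure into a nonlinear observer on $\mathbf{SL}(3)$. Its error follows the gradient flow of a photometric cost over a rectangular window. They gave a span condition on the image gradients under which the true homography is a non-degenerate minimum, and proved local convergence. The error dynamics depend only on the reference image, the window and a scalar gain. Since a landing pad or a docking target can be printed at will, it is natural to ask which images remove all other minima.

Earlier work mostly takes the image as given and processes it. Lefébure and Cohen [4] and Vural and Frossard [5] analysed how low-pass filtering enlarges the set of translations that descent methods recover. Convergence guarantees with smoothing for larger transformation groups appear in [6, 7]. For homographies, feature maps have been trained to make the cost approximately convex or star-convex around the solution [8, 9]. For matched points, global results follow from the quasiconvexity of reprojection errors [10]. We know of no earlier example of a grey-scale image whose eight-parameter photometric cost has a single critical point, and of no description of the images with this property.

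This paper gives such a description when the property is required of every window. Call an image a *twisted ramp* if its gradient never vanishes and its isophotes (level curves) are straight but nowhere locally concurrent or parallel. For a twisted ramp on a convex domain, the observer of [3] has exactly one equilibrium, whatever the window. Conversely, near any regular point of a smooth image at which the isophote is curved, some small rectangle has a false minimum. This minimum may mirror the window. For generic images, it can instead be placed arbitrarily close to the true homography.

The converse is the main part of the work. A projective normal form shows that an image agrees with a mirror image of itself to fourth weighted order at every curved point. This produces a false minimum unless the image satisfies two differential equations. Their solutions are the images with a continuous symmetry and an exceptional family given by Pearcey integrals, which needs a separate argument.

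Section 2 fixes notation and recalls the observer. Section 3 proves the characterisation and derives a modified observer that converges globally on twisted ramps under boundedness and visibility assumptions. Section 4 gives an example, and Section 5 concludes.

## 2 Preliminary material

### 2.1 Notation

The group $\mathbf{SL}(3)$ consists of the real $3\times3$ matrices of determinant one, and $\mathfrak{sl}(3)$ of those of trace zero. Every invertible matrix has a unique real multiple in $\mathbf{SL}(3)$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $|A|^2=\langle A,A\rangle$. Smooth means $C^\infty$.

The perspective projection is $h(\mathbf x)=(x_1/x_3,x_2/x_3)$. For $\mathcal A\subset\mathbb R^2$, let
$$\operatorname{cone}(\mathcal A):=\{\mathbf x\in\mathbb R^3: x_3>0,\ h(\mathbf x)\in\mathcal A\}.$$

### 2.2 Images and windows

Throughout, the reference image is a smooth function $\mathring{\mathcal I}:\mathcal U\to[0,1]$ on an open convex set $\mathcal U\subset\mathbb R^2$. Put $C=\operatorname{cone}(\mathcal U)$ and $\mathring I=\mathring{\mathcal I}\circ h$ on $C\cup(-C)$. This image map is homogeneous of degree zero, so
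$$\nabla\mathring I(\mathbf x)^\top\mathbf x=0,$$
and on $\mathbb S^2$ its Euclidean and spherical gradients agree.

A *window* is a non-empty open set with compact closure in $\mathcal U$. It is identified with the corresponding set $\mathcal X\subset C\cap\mathbb S^2$. A *rectangle* is a rectangular window of any position, orientation and aspect ratio.

The image is a *twisted ramp* if:

- its gradient vanishes nowhere;
- its isophotes have zero curvature;
- there is no disc in $\mathcal U$ such that the lines carrying the isophotes in that disc all pass through one point of the projective plane.

### 2.3 The direct observer

The true homography satisfies $\dot H=HU$ with $U\in\mathfrak{sl}(3)$, and the current image is $I(\mathbf y)=\mathring I(H\mathbf y)$. For an estimate $\hat H$ with error $E=\hat HH^{-1}$, the warped image and the residual are
$$I^e(\mathbf x)=\mathring I(E^{-1}\mathbf x),\qquad \tilde I=I^e-\mathring I .$$
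They are defined on the window for $E$ in the open set
$$\mathcal D:=\{E\in\mathbf{SL}(3): E^{-1}\overline{\mathcal X}\subset C\ \text{ or }\ E^{-1}\overline{\mathcal X}\subset -C\}.$$
The second alternative consists of the warps that mirror the window. They are included because a warp evaluated in pixel coordinates does not distinguish $\mathbf x$ from $-\mathbf x$.

The observer of [3] is $\dot{\hat H}=\hat HU+\Delta\hat H$. Its error dynamics and cost are
$$\dot E=\Delta E,\qquad \Delta=k_\Delta\int_{\mathcal X}\tilde I(\mathbf x)\,\nabla I^e(\mathbf x)\,\mathbf x^\top d\mathbf x,\qquad \mathcal F(E)=\frac12\int_{\mathcal X}\tilde I(\mathbf x)^2d\mathbf x, \tag{1}$$
with $k_\Delta>0$. Differentiation gives $D\mathcal F(E)[AE]=-\langle\Delta,A\rangle/k_\Delta$ for $A\in\mathfrak{sl}(3)$. Hence the equilibria are the critical points of $\mathcal F$, and $\dot{\mathcal F}=-|\Delta|^2/k_\Delta$. The span condition of [3] is
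$$\operatorname{Span}\{\nabla\mathring I(\mathbf x)\mathbf x^\top:\mathbf x\in\mathcal X\}=\mathfrak{sl}(3). \tag{2}$$

A *false minimum* is a local minimum of $\mathcal F$ in $\mathcal D\setminus\{I_3\}$. A *trap* is a compact set $B\subset\mathcal D\setminus\{I_3\}$ with $\min_B\mathcal F<\min_{\partial B}\mathcal F$. A trap contains a false minimum. It also contains the non-empty open set $\{E\in B:\mathcal F(E)<\min_{\partial B}\mathcal F\}$, which solutions of (1) never leave.

## 3 Observer analysis and design

### 3.1 Images with straight isophotes

A twisted ramp is quasilinear, that is, monotone on every segment. Each pixel error is therefore quasiconvex in the entries of the warp. This is the mechanism that [10] uses for reprojection errors.

**Lemma 1.** *Let the reference image be a twisted ramp.*

1. *For all $\mathbf x,\mathbf y\in C$, the numbers $\nabla\mathring I(\mathbf y)^\top\mathbf x$ and $\mathring I(\mathbf x)-\mathring I(\mathbf y)$ are both positive, both negative or both zero.*
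2. *Every window satisfies (2).*
3. *If $G\in\mathbb R^{3\times3}$ maps a window $\mathcal X$ into $C$ and $\mathring I(G\mathbf x)=\mathring I(\mathbf x)$ on $\mathcal X$, then $G$ is a positive multiple of $I_3$.*

*Proof.* A component of an isophote is a straight curve without end points that is closed in $\mathcal U$, so it is a whole chord. Let $\psi(s)=\mathring I(\mathbf y+s(\mathbf x-\mathbf y))$ for $s\in[0,1]$. If $\psi'$ vanishes at one point, the segment projects into the chord through that point, and $\psi$ is constant. Otherwise $\psi$ is strictly monotone. Since $\psi'(0)=\nabla\mathring I(\mathbf y)^\top\mathbf x$, the first claim follows.

If (2) fails, there is a non-zero $A\in\mathfrak{sl}(3)$ with $\nabla\mathring I(\mathbf x)^\top A\mathbf x=0$ on a disc. Along an isophote, the gradient is a non-zero multiple of a fixed vector $n$, and the points $\mathbf x$ span $n^\perp$. Thus $n$ is an eigenvector of $A^\top$. Its eigenvalue varies continuously in a finite set, so it is constant on the disc. All these vectors $n$ then lie in one proper subspace. The isophotes in the disc therefore have a common projective point, which is excluded.

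For the third claim, the first gives $\langle\nabla\mathring I(\mathbf x)\mathbf x^\top,G\rangle=\nabla\mathring I(\mathbf x)^\top G\mathbf x=0$ on $\mathcal X$. By (2), $G$ is orthogonal to $\mathfrak{sl}(3)$ and hence scalar. The scalar is positive because $G\mathcal X\subset C$. ∎

**Theorem 1.** *For a twisted ramp and any window, $E=I_3$ is the only equilibrium of (1) in $\mathcal D$. Every solution that remains in a compact subset of $\mathcal D$ converges to $I_3$.*

*Proof.* Choose $G=\pm E^{-1}$ so that $G\mathcal X\subset C$. Then $\nabla I^e(\mathbf x)=G^\top\nabla\mathring I(G\mathbf x)$, and Lemma 1 gives
$$\langle\Delta,G^{-1}\rangle=k_\Delta\int_{\mathcal X}\tilde I(\mathbf x)\,\nabla\mathring I(G\mathbf x)^\top\mathbf x\,d\mathbf x=-k_\Delta\int_{\mathcal X}|\tilde I(\mathbf x)|\,|\nabla\mathring I(G\mathbf x)^\top\mathbf x|\,d\mathbf x .$$
The two factors in the last integrand vanish together. If $\Delta=0$, then $\tilde I=0$ on $\mathcal X$, so $G$ is scalar and $E=I_3$. The second statement follows from LaSalle's invariance principle. ∎

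### 3.2 Traps on small rectangles

The next two lemmas reduce the construction of traps to the matching of Taylor polynomials.

A *frame* is an invertible matrix $N=(Y_0,Y_1,Y_2)$, taken up to a scalar, with $Y_0\in C\cup(-C)$. The image seen in this frame is
$$J_N(\xi,\eta):=\mathring I(Y_0+\xi Y_1+\eta Y_2).$$
For $\theta\in\{2,5/2\}$, give $\xi^i\eta^l$ the weight $i+\theta l$. Let $j_\theta(N)$ be the part of weight less than $5$ of the Taylor series of $J_N$ at the origin. Thus $j_{5/2}$ records the coefficients of
$$1,\ \xi,\ \xi^2,\ \xi^3,\ \xi^4,\ \eta,\ \xi\eta,\ \xi^2\eta,$$
and $j_2$ also records that of $\eta^2$.

**Lemma 2.** *Let $N_1\ne N_2$ be frames with $j_\theta(N_1)=j_\theta(N_2)$, and suppose that $j_\theta$ is an immersion at both. Let $E_0\in\mathbf{SL}(3)$ be proportional to $N_1N_2^{-1}$. Let $\mathcal X_\varepsilon$ be the rectangle with sides $\varepsilon$ and $\varepsilon^\theta$ that is centred at the origin of $N_1$ and has its long axis on the line $\eta=0$ of $N_1$. Given any neighbourhood of $E_0$, for all small $\varepsilon$ the window $\mathcal X_\varepsilon$ satisfies (2) and has a trap in that neighbourhood.*

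*Proof.* If (2) failed, some non-zero $A\in\mathfrak{sl}(3)$ would give $\frac{d}{ds}J_{\exp(sA)N_1}\big|_{s=0}=0$ near the origin. This contradicts the immersion property at $N_1$.

By the immersion property at $N_2$, there is an arbitrarily small closed ball $B$ around $E_0$, not containing $I_3$, on which the polynomial
$$\pi_E:=j_\theta(E^{-1}N_1)-j_\theta(N_1)$$
is zero only for $E=E_0$. For small $\varepsilon$ we have $B\subset\mathcal D$.

In the coordinates of $N_1$, the rectangle lies between two boxes $\{|\xi|<c_i\varepsilon,\ |\eta|<c_i\varepsilon^\theta\}$, with constants $0<c_1<c_2$. The spherical measure has a smooth positive density in these coordinates. Taylor's theorem gives
$$\tilde I=J_{E^{-1}N_1}-J_{N_1}=\pi_E+O(\varepsilon^5)$$
on the larger box, uniformly for $E\in B$. Hence $\mathcal F(E_0)=O(\varepsilon^{11+\theta})$.

On $\partial B$, the coefficient vector of $\pi_E$ is bounded away from zero, and its monomials have weight at most $9/2$. Rescale the smaller box to a unit square. By equivalence of norms on polynomials, the root mean square of $\pi_E$ over this box is at least a positive constant times $\varepsilon^{9/2}$. Therefore $\mathcal F\ge c_3\varepsilon^{10+\theta}$ on $\partial B$, with $c_3>0$, and $B$ is a trap for small $\varepsilon$. ∎

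A *parametrised line* is an independent pair $\gamma=(Y_0,Y_1)$, taken up to a common scalar, with $Y_0\in C\cup(-C)$. These pairs form a five-dimensional manifold. Let $\Psi(\gamma)\in\mathbb R^5$ be the 4-jet, that is, the Taylor polynomial of degree four, of $s\mapsto\mathring I(Y_0+sY_1)$ at $s=0$.

Call $\gamma_0=(Y_0,Y_1)$ *ambiguous* if:

- **(A1)** the vector $\nabla\mathring I(Y_0+sY_1)$ and its first two $s$-derivatives are independent at $s=0$;
- **(A2)** every neighbourhood of $\gamma_0$ contains two distinct regular points of $\Psi$ at which $\Psi$ has the same value.

Both conditions are unchanged if the grey levels are relabelled by a local diffeomorphism.

**Lemma 3.** *Let $\gamma_0=(Y_0,Y_1)$ be ambiguous and let $\delta>0$. Then every neighbourhood of $h(Y_0)$ contains a rectangle that satisfies (2) and has a trap in $\{|E-I_3|<\delta\}$.*

*Proof.* For a frame $N=(\gamma,Y_2)$, the polynomial $j_{5/2}(N)$ has two parts. The first is $\Psi(\gamma)$. The second is the 2-jet of $\nabla\mathring I^{\,\top}Y_2$ along $\gamma$, which we write as $L_\gamma Y_2$. By (A1), the linear map $L_\gamma$ is invertible for $\gamma$ near $\gamma_0$.

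Complete $\gamma_0$ to a frame with a vector $Y_2$. Take $\gamma_1,\gamma_2$ from (A2), with representatives close to $(Y_0,Y_1)$, and set
$$N_1=(\gamma_1,Y_2),\qquad N_2=(\gamma_2,L_{\gamma_2}^{-1}L_{\gamma_1}Y_2).$$
Both tend to $(\gamma_0,Y_2)$ as $\gamma_1,\gamma_2\to\gamma_0$. They are distinct frames with the same $j_{5/2}$. At each of them, the differential of $j_{5/2}$ is block triangular with invertible diagonal blocks. Lemma 2 now applies, with $E_0$ as close to $I_3$ as desired. ∎

### 3.3 Images with curved isophotes

A point of $\mathcal U$ is *curved* if the image gradient and the curvature of the isophote are both non-zero there. Near such a point we use the classical projective frame of a plane curve [11]. Projective differential invariants of images are studied systematically in [12].

Parametrise the image locally by $X_0(s,c)\in C$, with $\mathring I(X_0(s,c))=c$. The determinants
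$$d_1=\det(X_0,\partial_sX_0,\partial_cX_0),\qquad d_2=\det(X_0,\partial_sX_0,\partial_s^2X_0)$$
are non-zero. They can both be made positive by reversing $s$ and, if necessary, replacing $\mathring I$ by $1-\mathring I$, which leaves $\mathcal F$ unchanged. Reparametrise by $s=s(t,c)$ with $s_t=(d_1/d_2)^{1/2}$, and put $X=(s_td_1)^{-1/3}X_0$.

In this subsection, $t$ is this parameter along the isophotes and a prime denotes $\partial_t$. By construction,
$$\det(X,X',X'')=\det(X,X',X_c)=1 .$$
Consequently there are smooth functions $p,q,a,b$ such that
$$X'''=-pX'-qX,\qquad X_c=X''+aX'+bX. \tag{3}$$
Differentiation gives
$$X_c'=(b'-q)X+(a'+b-p)X'+aX'',$$
and the $X''$-component of $X_c''$ is $2a'+b-p$. The identity $\partial_c\det(X,X',X'')=0$ therefore reads
$$3b+3a'-2p=0. \tag{4}$$

**Lemma 4.** *In the frame $N=(X,X',X'')$,*
$$j_2(N)=c+\eta-\frac{\xi^2}{2}+(p-a')\Big(\frac{\xi^4}{4}-\xi^2\eta\Big)+\Big(\frac p2-a'\Big)\eta^2. \tag{5}$$
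*If $(p',a'')\neq(0,0)$ at the base point, then $j_2$ is an immersion at $N$.*

*Proof.* A shift $t\mapsto t+t_0(c)$ changes $a$ by a function of $c$ and preserves $N$, $p$ and $a'$. We may thus assume that $a=0$ at the base point. There, the $X''$-components of $X''''$ and $X_{cc}$ are $-p$ and $2a'+2b-p$.

Write $X(t+\tau,c+\kappa)=u_0X+u_1X'+u_2X''$. Give $\tau$ and $\kappa$ the weights $1$ and $2$, and let $O_k$ denote terms of weight at least $k$. Taylor expansion gives
$$\begin{aligned}
u_0&=1+b\kappa+O_3,\\
u_1&=\tau-\tfrac p6\tau^3+(a'+b-p)\tau\kappa+O_4,\\
u_2&=\kappa+\tfrac12\tau^2-\tfrac p{24}\tau^4+\tfrac12(2a'+b-p)\tau^2\kappa+\tfrac12(2a'+2b-p)\kappa^2+O_5 .
\end{aligned}$$
This point has intensity $c+\kappa$ and coordinates $\xi=u_1/u_0$, $\eta=u_2/u_0$. Hence $\xi=\tau+O_3$ and
$$\eta-\tfrac12\xi^2=\kappa+\tfrac p8\tau^4+\tfrac p2\tau^2\kappa+\big(a'-\tfrac p2\big)\kappa^2+O_5 .$$
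Solving for $\kappa$ gives (5).

An infinitesimal change of frame differentiates $J_N$ along a projective vector field of the $(\xi,\eta)$-plane. Consider the seven fields
$$\partial_\eta,\quad \xi\partial_\eta,\quad \eta\partial_\eta,\quad \xi\partial_\xi,\quad \eta\partial_\xi,\quad \xi(\xi\partial_\xi+\eta\partial_\eta),\quad \eta(\xi\partial_\xi+\eta\partial_\eta).$$
The lowest-weight terms of the resulting variations of $j_2$ are
$$1,\quad \xi,\quad \eta,\quad -\xi^2,\quad -\xi\eta,\quad \xi\eta-\xi^3,\quad \eta^2-\xi^2\eta,$$
which are independent. Moving the frame along the isophote gives an eighth variation,
$$(p'-a'')\big(\tfrac14\xi^4-\xi^2\eta\big)+\big(\tfrac12p'-a''\big)\eta^2 .$$
It lies in the span of the other seven only if it is a multiple of $\eta^2-\xi^2\eta$. That forces $p'=a''=0$. ∎

The polynomial (5) is even in $\xi$, and this will give a mirrored false minimum whenever $j_2$ is an immersion. The next lemma treats the remaining images.

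**Lemma 5.** *Suppose that $p'=a''=0$ throughout a neighbourhood of a curved point. Then one of the following holds.*

1. *Near this point, the image is locally invariant under a non-trivial one-parameter subgroup of $\mathbf{SL}(3)$.*
2. *There are ambiguous lines based arbitrarily close to this point.*

*Proof.* **Step 1: solving the equations.** Write $a=a_0(c)+a_1(c)t$. Choose $\mu(c)>0$ and $t_0(c)$ with $\mu_c=a_1\mu$ and $(t_0)_c=a_0\mu$. The substitution
$$\bar c=\int\mu^2\,dc,\qquad \bar t=\mu t+t_0,\qquad \bar X=\mu X$$
preserves the normalisation and gives $\bar a=0$ and $\bar p=p/\mu^2$. It relabels the grey levels, which affects neither conclusion. We drop the bars.

By (4), $b=2p/3$ now depends only on $c$. Multiplying $X$ by a positive function of $c$ removes this term, and the unit determinant is no longer needed. We obtain
$$X_c=X'',\qquad X'''+p(c)X'+qX=0. \tag{6}$$
Applying $\partial_c-\partial_t^2$ to the second equation gives $p_c=2q'$ and $q_c=q''$. Thus $q''=0$ and $q_c=0$, so for some constants $\sigma,p_0,q_0$,
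$$q=q_0+\sigma t,\qquad p=p_0+2\sigma c .$$

If $\sigma=0$, the matrix $N=(X,X',X'')$ satisfies $N'=NA$ and $N_c=NA^2$, with $A\in\mathfrak{sl}(3)$ constant and non-zero. Hence $N=N_0\exp(tA+cA^2)$ and
$$X(t+s,c)=\exp(sN_0AN_0^{-1})X(t,c).$$
This is the first conclusion. From now on, let $\sigma\ne0$.

**Step 2: the intensity along a line.** A line transverse to the isophotes can be written as $Y(c)=X(t(c),c)$. Let a dot denote $d/dc$ along it, and put $m=\dot t$. By (6),
$$\dot Y=X''+mX',\qquad \ddot Y=(m^2-p)X''+(\dot m-q-2mp)X'-(\sigma+2mq)X .$$
Straightness means that $\ddot Y\in\operatorname{Span}\{Y,\dot Y\}$. Therefore
$$\dot m=P:=m^3+pm+q,\qquad \ddot Y+(p-m^2)\dot Y+(\sigma+2mq)Y=0. \tag{7}$$

Along a parametrised line, $Y(c)$ is proportional to $Y_0+s(c)Y_1$. So $s(c)$ is a ratio of two independent scalar solutions of the second equation in (7). For an equation $\ddot y+f\dot y+gy=0$, such a ratio has Schwarzian derivative
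$$\frac{s^{(3)}}{\dot s}-\frac32\Big(\frac{\ddot s}{\dot s}\Big)^2=2Q,\qquad Q=g-\tfrac12\dot f-\tfrac14f^2 .$$
Using (7), $\dot p=2\sigma$ and $\dot q=\sigma m$, we find
$$Q=3V-\tfrac14p^2,\qquad \dot Q=3R-\sigma p,$$
where
$$V:=\tfrac14m^4+\tfrac12pm^2+qm,\qquad R:=P^2+2\sigma m^2 .$$

Since $\sigma\neq0$, the values of $(c,\dot s,\ddot s,m,q)$ at $s=0$ are local coordinates on the transverse parametrised lines. Indeed, $(c,q)$ fixes the base point, $m$ fixes the direction, and $(\dot s,\ddot s)$ fixes the projective parameter. The 4-jet of the inverse function $c(s)$ corresponds diffeomorphically to $(c,\dot s,\ddot s,Q,\dot Q)$. In suitable coordinates, $\Psi$ is therefore
$$(c,\dot s,\ddot s,m,q)\longmapsto(c,\dot s,\ddot s,V,R).$$

**Step 3: condition (A2).** Choose a base point with $q\neq0$. Such points are dense. Keep $c,\dot s,\ddot s$ fixed. The remaining Jacobian is
$$\frac{\partial(V,R)}{\partial(m,q)}=2W,\qquad W:=P^2-mP(3m^2+p)-2\sigma m^2 .$$
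As a polynomial in $m$, $W$ has constant term $q^2>0$ and leading term $-2m^6$. It therefore changes sign at some $m_0\ne0$. Let $\gamma_0$ be the corresponding parametrised line, and $V_0$ its value of $V$.

Since $\partial V/\partial q=m\neq0$, we may use $(m,V)$ in place of $(m,q)$ near $\gamma_0$. In these coordinates,
$$R=\Big(\frac Vm+\frac34m^3+\frac12pm\Big)^2+2\sigma m^2,\qquad \partial_mR=-\frac{2W}{m}.$$
For each $V$, this is a non-constant rational function of $m$. Choose $m_1$ arbitrarily close to $m_0$ with $\partial_mR(m_1,V_0)\ne0$. The sign of $\partial_mR(m_1,V)$ is constant for $V$ near $V_0$. Because $W$ changes sign, there are points $(m_2,V)$ arbitrarily close to $(m_0,V_0)$ at which $\partial_mR$ has the opposite sign.

For such a $V$, the function $R(\cdot,V)$ has a strict local extremum between $m_1$ and $m_2$. It has finitely many critical points, so it takes the same value at two nearby non-critical points. This proves (A2).

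**Step 4: condition (A1).** Along the line, $\nabla\mathring I$ is a non-zero multiple of $n=X\times X'$. Condition (A1) is invariant under such rescaling and under reparametrisation, so it suffices to show that $n,\dot n,\ddot n$ are independent. From (6) and (7),
$$\dot n=n_1-pn,\qquad n_1:=m\,X\times X''-X'\times X'',$$
$$\dot n_1\equiv(m^3+2q)\,X\times X''+(m^2+2p)\,X'\times X''\pmod n .$$
The three vectors are thus independent exactly when $m(m^2+2p)+(m^3+2q)=2P$ is non-zero. If $P$ vanished at $\gamma_0$, we would have $W=-2\sigma m_0^2\ne0$ there, a contradiction. Hence $\gamma_0$ is ambiguous. ∎

**Remark 1.** For $\sigma\ne0$, after shifting $t$ and $c$, the system (6) is solved by the Pearcey-type contour integrals $\int\exp\big(\zeta t+\zeta^2c+\zeta^4/(4\sigma)\big)\,d\zeta$ of diffraction theory [13]. With $a=0$, equations (3) and (4) describe the known Boussinesq flow of projective curves [14].

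**Theorem 2.** *Every neighbourhood of a curved point contains a rectangle with a false minimum, possibly one that mirrors the window. If every window satisfies (2), the rectangle can be chosen to have a trap.*

*Proof.* Shrink the neighbourhood so that (3) holds on it. Suppose first that $(p',a'')\ne(0,0)$ at one of its points. At that point, take
$$N_1=(X,X',X''),\qquad N_2=(X,-X',X'').$$
Changing the sign of the middle column of any frame replaces $\xi$ by $-\xi$ in $j_2$. By Lemma 4, $j_2(N_1)=j_2(N_2)$ and $j_2$ is an immersion at both frames. Lemma 2 gives a trap.

Otherwise Lemma 5 applies. In its second case, Lemma 3 gives a trap. In its first case, every small rectangle at the point has $\mathcal F=0$ along an arc of the subgroup through $I_3$. The other points of this arc are false minima, and these rectangles violate (2). ∎

**Theorem 3.** *Let the reference image be smooth, with nowhere vanishing gradient, on an open convex domain. The following are equivalent.*

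- *(a) For every rectangle, $I_3$ is the only local minimum of $\mathcal F$ in $\mathcal D$.*
- *(b) For every window, $I_3$ is the only equilibrium of (1) in $\mathcal D$.*
- *(c) The image is a twisted ramp.*

*Proof.* Theorem 1 shows that (c) implies (b). Local minima are equilibria, so (b) implies (a).

Assume (a). By Theorem 2, the isophotes are straight. Suppose that those in some disc all pass through the projective point represented by $u\ne0$. Take $v\neq0$ orthogonal to $u$. The matrices $I_3+suv^\top\in\mathbf{SL}(3)$ move each point of the disc along its isophote. For a rectangle compactly contained in the disc, they have zero cost when $s$ is small. This contradicts (a), so (c) holds. ∎

### 3.4 Traps near the true homography

The first case in the proof of Theorem 2 uses a mirrored warp. For generic images this can be avoided.

**Proposition 1.** *There is a semialgebraic set $\Sigma$ of measure zero in the space of 6-jets of functions of two variables with the following property. Let the 6-jet of the reference image at $z\in\mathcal U$ lie outside $\Sigma$, and let $\delta>0$. Then every neighbourhood of $z$ contains a rectangle that satisfies (2) and has a trap in $\{|E-I_3|<\delta\}$.*

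*Proof.* By Lemma 3, it suffices to find an ambiguous line based at $z$. Write the image as $f(x,y)$ in Euclidean coordinates centred at $z$ and rotated by an angle $\varphi$. The parametrised lines near $\gamma_\varphi:s\mapsto(s,0)$ are
$$s\longmapsto\frac{(s+\alpha_0+\alpha_1s,\ \beta_0+\beta_1s)}{1-\alpha_2s}.$$
The differential $D\Psi(\gamma_\varphi)$ sends $(\alpha,\beta)$ to the 4-jet of
$$(\alpha_0+\alpha_1s+\alpha_2s^2)f_x(s,0)+(\beta_0+\beta_1s)f_y(s,0).$$
Let $d(\varphi)$ be its determinant. A rotation by $\pi$ changes the signs of the two rows for $s,s^3$ and of the three columns for $\alpha_0,\alpha_2,\beta_0$. Hence $d(\varphi+\pi)=-d(\varphi)$, and $d$ has a zero.

Fix $\varphi$. When $f_x(0,0)\neq0$, let $r_i$ be the Taylor coefficients of $f_y(s,0)/f_x(s,0)$. Then
$$d=f_x(0,0)^5\,(r_3^2-r_2r_4),$$
and (A1) is equivalent to $r_2\neq0$. We exclude three sets of 6-jets, each of codimension at least two.

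1. The jets with $d=0$ and $f_x(0,0)=0$. The polynomial $d$ does not vanish identically on this hyperplane, as $f=y+x^3$ shows.
2. The jets with $d=0$, $f_x(0,0)\neq0$ and $r_2=0$. These also have $r_3=0$.
3. The remaining jets with $d=0$ for which the second derivative of $\Psi$ along $\ker D\Psi$ lies in the range of $D\Psi$.

To check the codimension of the third set, note that $r_2\ne0$ gives $D\Psi$ rank four and a kernel vector with $\beta_0\neq0$. The second derivative along this vector is the 4-jet of $(\beta_0+\beta_1s)^2f_{yy}(s,0)$, plus terms determined by $f(\cdot,0)$ and $f_y(\cdot,0)$. The 4-jet of $f_{yy}(\cdot,0)$ can be varied freely without changing these terms or $D\Psi$. Membership of the range is therefore one further non-trivial equation.

Let $\Sigma$ be the union of these sets over all $\varphi$. It is semialgebraic of codimension at least one. For a jet outside $\Sigma$, take a zero $\varphi$ of $d$. Then (A1) holds at $\gamma_\varphi$, and $\Psi$ has a fold there. A fold has the local form $(u,v)\mapsto(u,v^2)$, with $u\in\mathbb R^4$ and $v\in\mathbb R$ [15], which gives (A2). ∎

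### 3.5 Observer design with global convergence

Theorem 1 does not prevent a solution of (1) from leaving every compact subset of $\mathcal D$. To remove this possibility, we let the estimate range over all matrices and add a term that returns the warped window to the field of view.

**Assumption 1.** The velocity $U$ is continuous, bounded and measured, and $H$ is bounded. The current image is available on a compact field of view $\mathcal V\subset\mathbb R^2$. There are a known compact convex set $\mathcal V_0\subset\operatorname{int}\mathcal V$ and a compact set $\mathcal U_0\subset\mathcal U$ such that, at all times,
$$H\operatorname{cone}(\mathcal V)\subset\operatorname{cone}(\mathcal U_0),\qquad H^{-1}\mathcal X\subset\operatorname{cone}(\mathcal V_0).$$

Let $\Pi_K$ be the nearest-point projection onto the closed convex set $K=\{\mathbf y\in\operatorname{cone}(\mathcal V_0):y_3\ge1\}$. Let $\chi\ge0$ be a smooth function that equals one on $K$ and is supported in the interior of $\operatorname{cone}(\mathcal V)$. The observer state $Z\in\mathbb R^{3\times3}$ estimates a multiple of $H^{-1}$. With a gain $k>0$, set
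$$\begin{aligned}
\dot T&=TU,\qquad T(0)=I_3,\\
\dot Z&=-UZ-k\,(T^\top T)^{-1}M,\\
M&=\int_{\mathcal X}\Big[\chi(Z\mathbf x)\big(I(Z\mathbf x)-\mathring I(\mathbf x)\big)\nabla I(Z\mathbf x)+Z\mathbf x-\Pi_K(Z\mathbf x)\Big]\mathbf x^\top d\mathbf x .
\end{aligned}\tag{8}$$
Terms containing $\chi$ are set to zero outside its support. The auxiliary state $T$ reduces the problem to estimating a constant, as in parameter-estimation-based observers [16].

**Proposition 2.** *Let the reference image be a twisted ramp, and let Assumption 1 hold. For every $Z(0)\in\mathbb R^{3\times3}$, the solution of (8) exists for all $t\geq0$ and $Z(t)$ is eventually invertible. The estimate $\hat H=(\det Z)^{1/3}Z^{-1}$ satisfies $\hat HH^{-1}\to I_3$.*

*Proof.* Since $H=H(0)T$ is bounded and has determinant one, $T$ and $T^{-1}$ are bounded. There is also a constant $\lambda>0$ such that $\lambda H^{-1}\mathcal X\subset K$ at all times. Define
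$$\mathcal L=\tfrac12|TZ-\lambda H(0)^{-1}|^2=\tfrac12|T(Z-\lambda H^{-1})|^2 .$$
From $\frac{d}{dt}(TZ)=-kT^{-\top}M$ we obtain $\dot{\mathcal L}=-k\langle M,Z-\lambda H^{-1}\rangle$.

Put $G=HZ$. Then
$$\nabla I(Z\mathbf x)^\top Z\mathbf x=0,\qquad \nabla I(Z\mathbf x)^\top H^{-1}\mathbf x=\nabla\mathring I(G\mathbf x)^\top\mathbf x .$$
Convexity gives $(\mathbf y-\Pi_K(\mathbf y))^\top(\mathbf y-\mathbf z)\ge\operatorname{dist}(\mathbf y,K)^2$ for all $\mathbf z\in K$. Together with Lemma 1, this yields $\dot{\mathcal L}\le-k\,w(H,Z)$, where
$$w=\int_{\mathcal X}\Big[\lambda\chi(Z\mathbf x)\,|\mathring I(G\mathbf x)-\mathring I(\mathbf x)|\,|\nabla\mathring I(G\mathbf x)^\top\mathbf x|+\operatorname{dist}(Z\mathbf x,K)^2\Big]d\mathbf x .$$
Hence $Z$ is bounded, the solution exists for all $t\ge0$, and $w$ is integrable in time. The derivatives $\dot H$ and $\dot Z$ are bounded, and $w$ is continuous on the compact closure of the trajectory. Barbalat's lemma gives $w\to0$.

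At any limit point of $(H,Z)$, it follows that $Z\mathcal X\subset K$. There $\chi(Z\mathbf x)=1$ and $G\mathcal X\subset C$, so Lemma 1 gives $\mathring I(G\mathbf x)=\mathring I(\mathbf x)$ on $\mathcal X$. By the same lemma, $G$ is a positive multiple of $I_3$. Thus $Z$ is eventually invertible, and $\hat HH^{-1}=(\det G)^{1/3}G^{-1}\to I_3$. ∎

## 4 Example

On the square $\mathcal U=(-1,1)^2$, define
$$\mathring{\mathcal I}(u,v)=\frac12+\frac{u}{2\big(1+\sqrt{1+uv}\,\big)} .$$
This image is analytic and takes values in $(0,1)$. The rescaled intensity $s=4\mathring{\mathcal I}-2$ satisfies
$$u=s+\tfrac14s^2v,\qquad \partial_us=(1+uv)^{-1/2}\neq0 .$$
Each isophote therefore lies on the line with coefficient vector $(1,-s^2/4,-s)$. Any three of these vectors are independent, by the Vandermonde determinant, so no three isophotes are concurrent or parallel. The image is a twisted ramp, and Theorem 1 and Proposition 2 apply to it.

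Rescaling gives a twisted ramp on any bounded convex domain. There is none on the whole plane, because disjoint complete lines are parallel.

## 5 Conclusion

Among smooth grey-scale images with nowhere vanishing gradient on a convex domain, the twisted ramps are exactly those for which no rectangle has a false minimum, when mirrored warps are admitted. For these images, the direct observer has a single equilibrium for every window, and a modified observer converges globally under Assumption 1. Any curved isophote produces a false minimum on some rectangle. For generic images, such minima occur arbitrarily close to the true homography even though the span condition holds.

The rectangles constructed here are small and thin, so the results do not say that a prescribed large window has a false minimum. The model is noise-free, and no convergence rate is claimed. It remains open whether the false minimum in Theorem 2 can always be chosen to preserve orientation.

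## References

[1] S. Baker and I. Matthews. Lucas-Kanade 20 years on: a unifying framework. *International Journal of Computer Vision*, 56, 2004.

[2] S. Benhimane and E. Malis. Real-time image-based tracking of planes using efficient second-order minimization. *IEEE/RSJ IROS*, 2004.

[3] T. Bouazza, P. van Goor, R. Mahony and T. Hamel. Nonlinear constructive observer design for direct homography estimation. *IFAC-PapersOnLine*, 2023. arXiv:2303.05900.

[4] M. Lefébure and L. D. Cohen. Image registration, optical flow and local rigidity. *Journal of Mathematical Imaging and Vision*, 14, 2001.

[5] E. Vural and P. Frossard. Analysis of descent-based image registration. *SIAM Journal on Imaging Sciences*, 6, 2013. arXiv:1302.3785.

[6] E. Vural and P. Frossard. A study of image analysis with tangent distance. arXiv:1401.2529, 2014.

[7] S. Buchanan, J. Yan, E. Haber and J. Wright. Resource-efficient invariant networks: exponential gains by unrolled optimization. arXiv:2203.05006, 2022.

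[8] Y. Zhao, X. Huang and Z. Zhang. Deep Lucas-Kanade homography for multimodal image alignment. *CVPR*, 2021. arXiv:2104.11693.

[9] Y. Zhang, X. Huang and Z. Zhang. PRISE: demystifying deep Lucas-Kanade with strongly star-convex constraints for multimodel image alignment. *CVPR*, 2023. arXiv:2303.11526.

[10] F. Kahl and R. Hartley. Multiple-view geometry under the $L_\infty$-norm. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 30, 2008.

[11] E. J. Wilczynski. *Projective Differential Geometry of Curves and Ruled Surfaces*. Teubner, 1906.

[12] P. J. Olver. Projective invariants of images. *European Journal of Applied Mathematics*, 34, 2023.

[13] T. Pearcey. The structure of an electromagnetic field in the neighbourhood of a cusp of a caustic. *Philosophical Magazine*, 37, 1946.

[14] V. Ovsienko, R. Schwartz and S. Tabachnikov. The pentagram map: a discrete integrable system. *Communications in Mathematical Physics*, 299, 2010.

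[15] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[16] R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. *Systems & Control Letters*, 85, 2015.
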